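\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eRisk}{\widehat{\mathcal{R}}}
\newcommand{\Hess}{\mathbf{H}}
\newcommand{\eHess}{\widehat{\mathbf{H}}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Adaptive Rates for Density Ratios in RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
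\maketitle

\begin{abstract}
Many kernel methods learn the ratio of two probability densities by minimizing a regularized empirical risk with a self-concordant loss.
Zellinger, Kindermann and Pereverzyev introduced a Lepskii type choice of the regularization parameter for these methods and showed that it adapts to the unknown regularity of the ratio.
We give a short proof of their theorem that uses no earlier learning rate.
It expands the empirical risk at the target and keeps all comparisons in the empirical Hessian norm at that point.
Only two deviations then need control: that of one gradient, and the lower deviation of one Hessian.
We obtain the same rate for the same rule, with a smaller constant, a higher confidence, and one assumption fewer.
\end{abstract}

\section{Introduction}

\subsection{Problem}

Consider probability measures $P\ll Q$ on a compact set $\X\subset\mathbb{R}^d$.
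Density ratio estimation asks for an approximation of $\beta=\diff P/\diff Q$ from $m$ observations of $P$ and $n$ observations of $Q$.
We write $N:=m+n$.

Many methods return a model $g(f_\z^\lambda)$, where $f_\z^\lambda$ minimizes a sample version of
\begin{align*}
    B(f)+\lambda\norm{f}^2,\qquad B(f):=B_F(\beta,g(f)),
\end{align*}
over a reproducing kernel Hilbert space (RKHS) $\HH$, and $B_F$ is a Bregman divergence \citep{sugiyama2012,menon2016}.
Examples are the least-squares method KuLSIF \citep{kanamori2009} and the methods based on the logistic, exponential and square losses.

The best value of $\lambda$ depends on a capacity index $\alpha$ and on the unknown regularity $r$ of the minimizer $\fH$ of $B$ in $\HH$.
The main result of \citet[Theorem~2]{zkp2023} is that a balancing rule $\lambda_\BP$, which does not use $r$, achieves with high probability
\begin{align}
    \label{eq:rate}
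    B(f_\z^{\lambda_\BP})-B(\fH)\leq C\,(m+n)^{-\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1}}.
\end{align}
Their proof has four layers.
It imports the error bound of \citet[Theorem~38]{marteau2019}, which passes through the minimizer of the regularized expected risk and localizes bias and variance separately.
It then analyzes an idealized rule in a population norm.
Next it compares that norm, in both directions, with a computable one, using operator Bernstein inequalities and an extra assumption on the Hessians at the estimators.
Finally it repeats the analysis for $\lambda_\BP$.
Our aim is a direct proof of Eq.~\eqref{eq:rate}.

\subsection{Results}

Our first result (Proposition~\ref{prop:fixed}) bounds the error for given values of $\lambda$.
We measure it in the norm of the \emph{empirical} Hessian at the \emph{target} $\fH$.
In this norm, the optimality condition for $f_\z^\lambda$ bounds the whole error by the gradient of the objective at $\fH$.
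That gradient is a centered sample mean plus $\lambda\fH$, and these two summands are the variance and the bias.
No intermediate minimizer is needed.

Our second result (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}) is Eq.~\eqref{eq:rate}.
Self-concordance alone makes our norm equivalent to the one in the rule, because both are built from the same sample.
So the balancing argument never enters the population norm, which is needed only to bound the gradient at the start and the risk at the end.
Both steps use the same lower bound on the empirical Hessian, and we prove it in a few lines for all $\lambda$ at once.
The idealized rule, the upper deviation of the Hessian and the extra assumption \citep[Assumption~7]{zkp2023} all drop out.

We quote two classical tools without proof: the Golden--Thompson inequality and Bernstein's inequality for random vectors.

\subsection{Related Work}

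Bounding the error by the Newton decrement at the target is an idea of \citet[Proposition~2 and Theorem~2]{bach2010}, who applied it to regularized logistic regression with fixed design.
Our Lemma~\ref{lem:local} is a version of his proposition.
See \citet{ostrovskii2021} for random design in finite dimension.
Rates under source and capacity conditions are due to \citet{marteau2019}.
\citet{beugnot2021} simplified their proof and extended it to iterated regularization, and \citet{gruber2024} carried that extension over to density ratios.
The simplified analysis still splits the error at an auxiliary proximal sequence, and it concerns a priori choices of $\lambda$.
\citet{gruber2026} obtain adaptivity by aggregation, which is a different estimator.
For the rule $\lambda_\BP$, we know of no earlier proof other than the original one.

Our last step is the standard comparison of \citet{lepskii1991}.
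It was brought to kernel methods by \citet{devito2010} and used with $\lambda$-dependent empirical norms, for least squares, by \citet{lu2020} and \citet{blanchard2019}.
The proof of Lemma~\ref{lem:hessian} follows the trace method of \citet{ahlswede2002}.
The use of $e^x-x-1$ to remove the dimension comes from \citet{hsu2012} and \citet{minsker2017}.
What we add is an arrangement of these ideas that makes the layers described above unnecessary.

\section{Notation and Auxiliaries}

The setting and the numbering of the assumptions follow \citet{zkp2023}.
The space $\HH$ is a separable RKHS on $\X$ with norm $\norm{\cdot}$.
For self-adjoint operators, $\mathbf{A}\preccurlyeq\mathbf{A}'$ means that $\mathbf{A}'-\mathbf{A}$ is positive semi-definite.
For $\mathbf{A}\succcurlyeq0$ we put $\norm{f}_{\mathbf{A}}:=\norm{\mathbf{A}^{1/2}f}$.

\subsection{Bregman Divergence as Excess Risk}

Let $\rho$ be the law of $Z=(x,y)$, where $y$ is uniform on $\{-1,1\}$, and $x$ has law $P$ given $y=1$ and law $Q$ given $y=-1$.
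For a loss $\ell$, put $\ell_z(f):=\ell(y,f(x))$ and $\Risk(f):=\E[\ell_Z(f)]$.

\begin{assumption}[iid data]
\label{ass:iid}
The labeled observations $\z=(z_1,\ldots,z_N)$ are independent with law $\rho$.
\end{assumption}

\begin{assumption}[strictly proper composite loss]
\label{ass:proper}
There is an invertible link $\Psi$ such that $\Psi(u)$ is the minimizer of $\zeta\mapsto u\,\ell(1,\zeta)+(1-u)\,\ell(-1,\zeta)$, and the minimal value $G(u)$ is twice differentiable in $u$.
\end{assumption}

The loss determines the generator $F(h):=\int\phi(h)\diff Q$, where $\phi(t):=-(1+t)\,G(\frac{t}{1+t})$, and the model $g(f):=\Psi^{-1}(f)/(1-\Psi^{-1}(f))$.
The divergence is $B_F(\beta,h)=\int[\phi(\beta)-\phi(h)-\phi'(h)(\beta-h)]\diff Q$.
By \citet[Proposition~3]{menon2016},
\begin{align}
    \label{eq:bregman}
    B(f)-B(f')=2\,(\Risk(f)-\Risk(f')).
\end{align}
Indeed, $\phi$ is the maximum of the affine functions $t\mapsto-t\,\ell(1,\zeta)-\ell(-1,\zeta)$, and the one with $\zeta=f(x)$ is its tangent at $g(f)(x)$.
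Hence $B(f)=\int[\phi(\beta)+\beta\,\ell(1,f)+\ell(-1,f)]\diff Q=F(\beta)+2\Risk(f)$.
This formula also serves to define $B(f)$ if $f$ leaves the range of $\Psi$.

\subsection{Self-Concordant Losses in RKHS}

\begin{assumption}[generalized self-concordance]
\label{ass:sc}
Every $\ell_z:\HH\to\mathbb{R}$ is convex and three times differentiable, and for some set $\varphi(z)\subset\HH$,
\begin{align*}
    |\nabla^3\ell_z(f)[h',h,h]|\leq\nabla^2\ell_z(f)[h,h]\,\sup_{p\in\varphi(z)}|\langle h',p\rangle|\qquad(f,h,h'\in\HH).
\end{align*}
\end{assumption}

\begin{assumption}[technical assumptions]
\label{ass:technical}
For some $R\geq0$, almost surely $\sup_{p\in\varphi(Z)}\norm{p}\leq R$.
The variables $|\ell_Z(0)|$, $\norm{\nabla\ell_Z(0)}$ and $\Tr\nabla^2\ell_Z(0)$ are essentially bounded.
The risk $\Risk$ has a minimizer $\fH$ in $\HH$.
\end{assumption}

For $\lambda>0$, the estimator $f_\z^\lambda$ is the unique minimizer of the strongly convex function
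\begin{align*}
    \eRisk_\lambda(f):=\frac1N\sum_{i=1}^N\ell_{z_i}(f)+\frac\lambda2\norm{f}^2.
\end{align*}
Let $\Hess(f):=\E[\nabla^2\ell_Z(f)]$ and $\eHess(f):=\frac1N\sum_i\nabla^2\ell_{z_i}(f)$.
A subscript $\lambda$ adds $\lambda I$, and an omitted argument is $\fH$.
Our working norm is
\begin{align*}
    \norm{h}_\lambda:=\norm{h}_{\eHess_\lambda},\qquad \eHess_\lambda=\eHess(\fH)+\lambda I.
\end{align*}
It increases with $\lambda$, and $\norm{h}_\lambda\geq\sqrt\lambda\,\norm{h}$.

We use self-concordance through a single consequence.
For almost every $z$, the function $q(s):=\nabla^2\ell_z(f+s(f'-f))[h,h]$ satisfies $q'\leq R\norm{f'-f}\,q$, so
\begin{align}
    \label{eq:sc}
    \nabla^2\ell_z(f')\preccurlyeq e^{R\norm{f'-f}}\,\nabla^2\ell_z(f)\qquad(f,f'\in\HH).
\end{align}
The same inequality follows for $\Hess(\cdot)$ and $\eHess_\lambda(\cdot)$.
By Eq.~\eqref{eq:sc} and Assumption~\ref{ass:technical}, the loss, its gradient and the trace of its Hessian are bounded on each ball of $\HH$, uniformly over almost all $z$.
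We may therefore differentiate $\Risk$ twice under the expectation, and there are constants $B_1^\ast,B_2^\ast>0$ with
\begin{align}
    \label{eq:bounds}
    \E[\nabla\ell_Z(\fH)]=0,\qquad
    \norm{\nabla\ell_Z(\fH)}\leq B_1^\ast,\qquad
    \Tr\nabla^2\ell_Z(\fH)\leq B_2^\ast\quad\text{almost surely}.
\end{align}

\begin{assumption}[source condition]
\label{ass:source}
For some $r\in(0,\frac12]$ and $L>0$, we have $\fH=\Hess^r v$ with $\norm{v}\leq L$.
\end{assumption}

\begin{assumption}[capacity condition]
\label{ass:capacity}
For some $\alpha\geq1$, $Q_0>0$ and all $\lambda>0$, we have $\E\,\norm{\Hess_\lambda^{-1/2}\nabla\ell_Z(\fH)}^2\leq Q_0^2\lambda^{-1/\alpha}$.
\end{assumption}

\citet{zkp2023} print $Q_0$ in this assumption but use $Q_0^2$ in their bounds and their rule.
The printed form implies ours once $Q_0\geq1$, which can be arranged by enlarging $Q_0$; see also Subsection~\ref{subsec:comparison}.

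\subsection{Two Classical Inequalities}

For real symmetric matrices $T$ and $X$, the inequality of \citet{golden1965} and \citet{thompson1965} states that
\begin{align}
    \label{eq:gt}
    \Tr e^{T+X}\leq\Tr(e^Te^X).
\end{align}
Let $U_1,\ldots,U_N$ be independent centered vectors in a separable Hilbert space, with $\norm{U_i}\leq b$ almost surely and $\E\norm{U_i}^2\leq w$.
Bernstein's inequality, a weakening of the Bennett bound in \citet[Theorem~3.4]{pinelis1994}, states that for $t>0$,
\begin{align}
    \label{eq:bernstein}
    \mathbb{P}\left(\Big\lVert\frac1N\sum_{i=1}^NU_i\Big\rVert\geq t\right)\leq2\exp\left(-\frac{Nt^2}{2(w+bt/3)}\right).
\end{align}

\section{Error Bounds under Regularity and Capacity}

The first lemma is deterministic.
It turns a small gradient at the target into a small error.

\begin{lemma}
\label{lem:local}
Let Assumptions~\ref{ass:sc} and~\ref{ass:technical} hold, and put $\nu_\lambda:=\norm{\eHess_\lambda^{-1/2}\nabla\eRisk_\lambda(\fH)}$.
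If $R\nu_\lambda\leq\frac12\sqrt\lambda$, then
\begin{align*}
    e^{R\norm{f_\z^\lambda-\fH}}\leq2\qquad\text{and}\qquad\norm{f_\z^\lambda-\fH}_\lambda\leq2\nu_\lambda.
\end{align*}
\end{lemma}

The second lemma is all we need to know about the sampled Hessian.

\begin{lemma}
\label{lem:hessian}
Let Assumptions~\ref{ass:iid}, \ref{ass:sc} and~\ref{ass:technical} hold, and let $\delta\in(0,\frac13]$.
With probability at least $1-\delta$,
\begin{align*}
    \Hess\preccurlyeq2\eHess+\frac{4B_2^\ast}{N}\log\Big(\frac N\delta\Big)I.
\end{align*}
\end{lemma}

Put $\tau:=\log(2/\delta)$, and define the noise level and the bias level by
\begin{align*}
    \sigma(\lambda):=\frac{36\,Q_0}{\sqrt{N\lambda^{1/\alpha}}},\qquad a(\lambda):=L\lambda^{r+\frac12}.
\end{align*}
We call $\lambda>0$ \emph{admissible} if
\begin{align}
    \label{eq:admissible}
    6RL\lambda^r\leq1\qquad\text{and}\qquad
    N\geq\max\left\{\frac{4B_2^\ast}{\lambda}\log\frac N\delta,\;
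    \frac{(B_1^\ast)^2\,\tau}{Q_0^2\lambda^{1-1/\alpha}},\;
    \frac{144R^2Q_0^2\,\tau}{\lambda^{1+1/\alpha}}\right\}.
\end{align}
The admissible values form an interval.

\begin{prop}
\label{prop:fixed}
Let Assumptions~\ref{ass:iid}--\ref{ass:capacity} hold, let $\delta\in[2e^{-1296},\frac13]$, and let $\Lambda$ be a set of $l$ admissible values.
With probability at least $1-(l+1)\delta$, all $\lambda,\lambda'\in\Lambda$ satisfy
\begin{gather}
    \label{eq:error}
    \norm{f_\z^\lambda-\fH}_\lambda\leq9\max\{\sigma(\lambda),a(\lambda)\},\\
    \label{eq:equivalence}
    \tfrac12\eHess_\lambda\preccurlyeq\eHess_\lambda(f_\z^\lambda)\preccurlyeq2\eHess_\lambda,\\
    \label{eq:risk}
    B(f_\z^\lambda)-B(\fH)\leq4\norm{f_\z^\lambda-\fH}_{\lambda'}^2.
\end{gather}
\end{prop}

\section{Balancing Principle in the Empirical Norm}

The decreasing function $\sigma$ meets the increasing function $a$ at
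\begin{align}
    \label{eq:lambda_star}
    \lambda^\ast=\left(\frac{1296\,Q_0^2}{NL^2}\right)^{\frac{\alpha}{2r\alpha+\alpha+1}},
\end{align}
which depends on $r$.
Given a grid $\lambda_i:=\lambda_0\xi^i$, $i\in\{1,\ldots,l\}$, with $\lambda_0>0$ and $\xi>1$, the rule of \citet{zkp2023} is
\begin{align}
    \label{eq:rule}
    \lambda_\BP:=\max\Big\{\lambda_i:\norm{f_\z^{\lambda_i}-f_\z^{\lambda_j}}_{\eHess_{\lambda_j}(f_\z^{\lambda_j})}\leq\kappa\,\sigma(\lambda_j)\text{ for all }1\leq j<i\Big\}
\end{align}
with $\kappa:=\sqrt{48\cdot414}$.
In their notation, $\kappa^2\sigma(\lambda)^2$ equals $48\eta\cdot S(m+n,\delta,\lambda)$.

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{ass:iid}--\ref{ass:capacity} hold and let $\delta\in[2e^{-1296},\frac13]$.
Suppose that $\lambda_1$ and $\lambda_l$ are admissible and that $\lambda^\ast\leq\lambda_l$.
With probability at least $1-(l+1)\delta$,
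\begin{align}
    \label{eq:oracle}
    B(f_\z^{\lambda_\BP})-B(\fH)\leq418^2\,\xi^{1/\alpha}L^2\max\{\lambda^\ast,\lambda_1\}^{1+2r}.
\end{align}
For $\lambda^\ast\in[\lambda_1,\lambda_l]$, this is Eq.~\eqref{eq:rate} with
\begin{align}
    \label{eq:constant}
    C:=418^2\,\xi^{1/\alpha}L^2\left(\frac{1296\,Q_0^2}{L^2}\right)^{\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1}},
\end{align}
which is independent of $m$, $n$, $\delta$ and $l$.
\end{thm}

The condition $\lambda^\ast\in[\lambda_1,\lambda_l]$ is a standing requirement in \citet[Section~4.1]{zkp2023}, and Section~\ref{sec:example} shows that it cannot simply be omitted.
Their main theorem is thus contained in the following statement.

\begin{cor}
\label{cor:rate}
Let Assumptions~\ref{ass:iid}--\ref{ass:capacity} hold, and fix $\xi>1$, $l\geq1$ and $\delta\in[2e^{-1296},\frac1{6+6l}]$.
For all large enough $m+n$ and every grid with $\lambda^\ast\in[\lambda_1,\lambda_l]$, Eq.~\eqref{eq:rate} holds with the constant in Eq.~\eqref{eq:constant}, with probability at least $1-(l+1)\delta\geq1-(6+6l)\delta$.
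\end{cor}

\begin{remark}
\label{rem:comparison}
Nothing is lost in the explicit form of the result either.
The original constant is Eq.~\eqref{eq:constant} with $1296\cdot1544\cdot828$ in place of $418^2$.
The original explicit conditions on the grid and the sample size imply the hypotheses of Theorem~\ref{thm:main}, as we check in Subsection~\ref{subsec:comparison}.
\end{remark}

\begin{remark}
The grid can be chosen without knowing $r$ or $L$.
Take $\lambda_1$ of order $N^{-\alpha/(\alpha+1)}\log N$ and $\lambda_l$ of order $1/\log N$, so that $l=O(\log N)$.
For fixed $r$, $L$, $\delta$ and large $N$, both values are admissible and they enclose $\lambda^\ast$.
\end{remark}

\section{Example}
\label{sec:example}

The term $\lambda_1$ in Eq.~\eqref{eq:oracle} is necessary.
Let $P=Q$, let $\HH=\mathbb{R}$ consist of the constant functions, and take the KuLSIF loss $\ell(1,\zeta)=-\zeta$, $\ell(-1,\zeta)=\zeta^2/2$.
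The assumptions hold with $\fH=1$, $\Hess=\frac12$, $R=0$, $r=\frac12$ and $\alpha=Q_0=1$.
Moreover,
\begin{align*}
    B(f)-B(\fH)=\tfrac12(f-1)^2,\qquad
    f_\z^\lambda=\frac{m}{n+\lambda N}\to\frac1{1+2\lambda}\quad\text{almost surely}.
\end{align*}
On a grid that stays fixed as $N\to\infty$, every selection rule therefore has asymptotic error at least $2\lambda_1^2/(1+2\lambda_1)^2$.
The grid has to follow $\lambda^\ast$ towards zero.

\section{Verification of Details}

\subsection{Localization at the Target}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $h:=f_\z^\lambda-\fH$ and $\theta:=R\norm{h}$.
Since $\nabla\eRisk_\lambda(f_\z^\lambda)=0$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:sc} give
\begin{align*}
    \nu_\lambda\norm{h}_\lambda
    \geq\big\langle\nabla\eRisk_\lambda(f_\z^\lambda)-\nabla\eRisk_\lambda(\fH),h\big\rangle
    =\int_0^1\norm{h}^2_{\eHess_\lambda(\fH+sh)}\diff s
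    \geq\norm{h}_\lambda^2\int_0^1e^{-s\theta}\diff s.
\end{align*}
Thus $\norm{h}_\lambda\int_0^1e^{-s\theta}\diff s\leq\nu_\lambda$.
From $\theta\leq R\norm{h}_\lambda/\sqrt\lambda$ we get
\begin{align*}
    1-e^{-\theta}=\theta\int_0^1e^{-s\theta}\diff s\leq\frac{R\nu_\lambda}{\sqrt\lambda}\leq\frac12.
\end{align*}
Hence $e^\theta\leq2$.
The integral is then at least $\frac12$, and so $\norm{h}_\lambda\leq2\nu_\lambda$.
\end{proof}

\subsection{Lower Bound on the Empirical Hessian}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
Put $W_i:=\nabla^2\ell_{z_i}(\fH)/B_2^\ast$ and $M:=\E W_i$, so that $W_i\succcurlyeq0$ and $\Tr W_i\leq1$.
Let $X_i:=\frac14M-\frac12W_i$, $T_i:=X_1+\cdots+X_i$ and $s:=\log(N/\delta)\geq1$.
Since $T_N=\frac{N}{4B_2^\ast}(\Hess-2\eHess)$, we must show that $T_N\preccurlyeq sI$ with probability at least $1-\delta$.

Suppose first that $\HH$ has finite dimension.
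We have $\norm{X_i}\leq1$ and $W_i^2\preccurlyeq W_i$.
As $e^x\leq1+x+x^2$ on $[-1,1]$,
\begin{align*}
    \E e^{X_i}\preccurlyeq I-\tfrac14M+\tfrac14\E W_i^2-\tfrac3{16}M^2\preccurlyeq I.
\end{align*}
Eq.~\eqref{eq:gt} and independence yield $\E\Tr e^{T_i}\leq\Tr(\E e^{T_{i-1}}\,\E e^{X_i})\leq\E\Tr e^{T_{i-1}}$.
Hence $\E\Tr e^{T_N}\leq\Tr I$, and
\begin{align*}
    \E\Tr\big(e^{T_N}-T_N-I\big)\leq-\Tr\E T_N=\tfrac N4\Tr M\leq\tfrac N4.
\end{align*}
The function $e^x-x-1$ is nonnegative, and it is at least $e^x/4$ for $x\geq1$.
By Markov's inequality, $T_N$ has an eigenvalue above $s$ with probability at most $Ne^{-s}=\delta$.

In general, apply this to the compressions of the $W_i$ to an increasing sequence of finite-dimensional subspaces with dense union.
The events that $\langle T_Nh,h\rangle\leq s\norm{h}^2$ on these subspaces decrease to the event $T_N\preccurlyeq sI$, and each has probability at least $1-\delta$.
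\end{proof}

\subsection{Error Bounds for Given Parameters}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
For $\lambda\in\Lambda$, write
\begin{align*}
    \Hess_\lambda^{-1/2}\nabla\eRisk_\lambda(\fH)=\frac1N\sum_{i=1}^NU_i+\lambda\Hess_\lambda^{-1/2}\Hess^rv,
    \qquad U_i:=\Hess_\lambda^{-1/2}\nabla\ell_{z_i}(\fH).
\end{align*}
The last summand has norm at most $a(\lambda)$, because $s^r(s+\lambda)^{-1/2}\leq\lambda^{r-1/2}$ for $s\geq0$.
By Eq.~\eqref{eq:bounds} and Assumption~\ref{ass:capacity}, Eq.~\eqref{eq:bernstein} applies with $b=B_1^\ast/\sqrt\lambda$ and $w=Q_0^2\lambda^{-1/\alpha}$.
Take $t:=2\sqrt{\tau w/N}$.
The second lower bound on $N$ in Eq.~\eqref{eq:admissible} says that $bt\leq2w$.
So $\norm{\frac1N\sum_iU_i}\leq t$, except with probability at most $2e^{-\tau}=\delta$.

We work on the intersection of these $l$ events with the event of Lemma~\ref{lem:hessian}.
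There, the first lower bound on $N$ gives
\begin{align}
    \label{eq:one_sided}
    \Hess_\lambda\preccurlyeq2\eHess_\lambda\qquad(\lambda\in\Lambda).
\end{align}
Therefore $\eHess_\lambda^{-1}\preccurlyeq2\Hess_\lambda^{-1}$ and $\nu_\lambda\leq\sqrt2\,(t+a(\lambda))$.
The two remaining conditions in Eq.~\eqref{eq:admissible} say that $Rt$ and $Ra(\lambda)$ are at most $\frac16\sqrt\lambda$.
Hence $R\nu_\lambda\leq\frac{\sqrt2}{3}\sqrt\lambda\leq\frac12\sqrt\lambda$, and Lemma~\ref{lem:local} applies.

Since $\tau\leq1296$, we have $t\leq2\sigma(\lambda)$, and the bound $\norm{f_\z^\lambda-\fH}_\lambda\leq2\nu_\lambda$ gives Eq.~\eqref{eq:error}.
The bound $e^{R\norm{f_\z^\lambda-\fH}}\leq2$ and Eq.~\eqref{eq:sc} give Eq.~\eqref{eq:equivalence}.
With $h:=f_\z^\lambda-\fH$, they also give $\Hess(\fH+sh)\preccurlyeq2\Hess$ for $s\in[0,1]$.
By Eq.~\eqref{eq:bregman}, Taylor's formula at the minimizer $\fH$, and Eq.~\eqref{eq:one_sided} for $\lambda'$,
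\[
    B(f_\z^\lambda)-B(\fH)=2\int_0^1(1-s)\norm{h}^2_{\Hess(\fH+sh)}\diff s\leq2\norm{h}_\Hess^2\leq4\norm{h}_{\lambda'}^2.\qedhere
\]
\end{proof}

\subsection{Parameter Choice}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All grid points are admissible, so we may work on the event of Proposition~\ref{prop:fixed}.
Write $f_i:=f_\z^{\lambda_i}$ and $\mu:=\max\{\lambda^\ast,\lambda_1\}\in[\lambda_1,\lambda_l]$.
Let $k$ be the largest index with $\lambda_k\leq\mu$, so that $\mu\leq\xi\lambda_k$.

If $j<k$, then $\lambda_j<\lambda_k\leq\lambda^\ast$, and $a\leq\sigma$ at both grid points.
By Eq.~\eqref{eq:equivalence}, the monotonicity of the norms, and Eq.~\eqref{eq:error},
\begin{align*}
    \norm{f_k-f_j}_{\eHess_{\lambda_j}(f_j)}
    \leq\sqrt2\,\big(\norm{f_k-\fH}_{\lambda_k}+\norm{f_j-\fH}_{\lambda_j}\big)
    \leq18\sqrt2\,\sigma(\lambda_j)\leq\kappa\,\sigma(\lambda_j).
\end{align*}
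So $\lambda_k$ passes the test in Eq.~\eqref{eq:rule}, and $\lambda_\BP\geq\lambda_k$.
Either $\lambda_\BP=\lambda_k$, or $\lambda_\BP$ has passed the comparison with $j=k$.
In both cases Eq.~\eqref{eq:equivalence} gives $\norm{f_\z^{\lambda_\BP}-f_k}_{\lambda_k}\leq\sqrt2\,\kappa\,\sigma(\lambda_k)\leq200\,\sigma(\lambda_k)$.
Adding Eq.~\eqref{eq:error},
\begin{align*}
    \norm{f_\z^{\lambda_\BP}-\fH}_{\lambda_k}\leq209\max\{\sigma(\lambda_k),a(\lambda_k)\}\leq209\,\xi^{\frac1{2\alpha}}a(\mu),
\end{align*}
where we used $a(\lambda_k)\leq a(\mu)$, $\sigma(\lambda_k)\leq\xi^{\frac1{2\alpha}}\sigma(\mu)$ and $\sigma(\mu)\leq a(\mu)$.
Eq.~\eqref{eq:risk} with $\lambda=\lambda_\BP$ and $\lambda'=\lambda_k$ now gives Eq.~\eqref{eq:oracle}.
Inserting Eq.~\eqref{eq:lambda_star} gives Eq.~\eqref{eq:constant}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Every grid point lies in $[\xi^{-l}\lambda^\ast,\xi^l\lambda^\ast]$ and so has order $N^{-\gamma}$, where $\gamma:=(1+2r+1/\alpha)^{-1}$.
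Thus $\lambda_l^r\to0$, and the maximum in Eq.~\eqref{eq:admissible} is $O(N^{\gamma(1+1/\alpha)})=o(N)$, because $r>0$.
For large $N$ all such grids are admissible, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Comparison of the Explicit Conditions}
\label{subsec:comparison}

This subsection justifies Remark~\ref{rem:comparison} and is not used in the proofs above.
With $K:=B_2^\ast/\lambda_0$, the conditions in \citet[Theorems~1 and~2 and their proofs]{zkp2023} include $\delta\leq\frac1{12}$ and
\begin{gather*}
    \lambda_l\leq B_2^\ast,\qquad 2LR\tau\lambda_l^r\leq1,\qquad (B_1^\ast)^2\lambda_l^{1/\alpha}\leq Q_0^2B_2^\ast,\\
    N\geq5184K\log\frac{8\cdot414^2K}{\delta},\qquad N\geq\frac{1296\,Q_0^2}{L^2\lambda_0^{1+2r+1/\alpha}}.
\end{gather*}
(For their Theorem~2 they replace $1+2r$ by $2$, which is a stronger requirement when $\lambda_0\leq1$.)
Let $\lambda$ be a grid point.
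As $\tau>3$, we have $6RL\lambda^r\leq1$.
As $K\geq1$, the three lower bounds on $N$ in Eq.~\eqref{eq:admissible} follow from
\begin{gather*}
    \frac{4B_2^\ast}{\lambda}\log\frac N\delta\leq4K\log\frac N{8K}+4K\log\frac{8K}\delta\leq\frac N2+\frac N2,\\
    \frac{(B_1^\ast)^2\tau}{Q_0^2\lambda^{1-1/\alpha}}\leq K\tau\leq N,
    \qquad
    N\lambda^{1+1/\alpha}\geq\frac{1296\,Q_0^2}{L^2\lambda^{2r}}\geq5184R^2Q_0^2\tau^2.
\end{gather*}
The last of the original conditions is equivalent to $\lambda^\ast\leq\lambda_0$.
It gives $\lambda^\ast\leq\lambda_l$, so Theorem~\ref{thm:main} applies.
It also conflicts with the requirement $\lambda^\ast\in[\lambda_1,\lambda_l]$, so it has to be weakened in order to reach Eq.~\eqref{eq:rate}.
By the proof of Corollary~\ref{cor:rate}, Eq.~\eqref{eq:admissible} is such a weakening.

Finally, suppose that the capacity condition is read as printed, with some $Q_0<1$ that is also kept in the rule.
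Then Assumption~\ref{ass:capacity} holds with $\sqrt{Q_0}$ in place of $Q_0$.
The points of a grid as in Corollary~\ref{cor:rate} still have order $N^{-\gamma}$, so Eqs.~\eqref{eq:error} and~\eqref{eq:risk} give the rate at each of them.
The corollary thus remains true, with a constant that may depend on $l$ but not on $m$, $n$ or $\delta$.

\section{Conclusion and Future Work}

The adaptivity of the balancing principle for density ratio estimation follows from one expansion at the target, a bound on the gradient there, and a lower bound on the empirical Hessian there.
The argument is short because the candidates are compared in the norm of that Hessian.
Like the original result, it covers $r\leq\frac12$ and takes the capacity parameters $\alpha$ and $Q_0$ as known.
It would be interesting to see whether the same norm gives an equally short analysis of balancing for iterated regularization, or with an estimated capacity.

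\end{document}
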